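\documentclass[11pt]{article}
\usepackage[top=1in,bottom=1in,left=1.25in,right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\aff}{\operatorname{aff}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Med}{\operatorname{Med}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\set}{\mathcal}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\T}{{\mathrm T}}
\newcommand{\F}{{\mathrm F}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\mphi}{\bm\Phi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\A}{\mathbf A}\newcommand{\B}{\mathbf B}
\newcommand{\G}{\mathbf G}\newcommand{\I}{\mathbf I}
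\newcommand{\M}{\mathbf M}\newcommand{\Q}{\mathbf Q}
\newcommand{\U}{\mathbf U}\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}\newcommand{\Z}{\mathbf Z}
\newcommand{\x}{\mathbf x}\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}\newcommand{\g}{\mathbf g}
\newcommand{\w}{\mathbf w}\newcommand{\va}{\mathbf a}
\newcommand{\vb}{\mathbf b}\newcommand{\vt}{\mathbf t}
\newcommand{\vu}{\mathbf u}

\begin{document}
\title{Near-Isometry on Subspaces from Concentration\\ at a Single Confidence Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random matrix is usually shown to be a near-isometry on a $d$-dimensional
subspace either by a union bound, which needs failure probabilities
exponentially small in $d$, or by using independence of its rows.
We prove that concentration at one fixed confidence level is enough.
Suppose that each function of $\mphi$ that is $1$-Lipschitz in the Frobenius norm
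lies within $K$ of its median with probability at least $0.99$.
Then, with the same probability, $\|\mphi\x\|$ lies within $CK(\sqrt d+\log L)$
of its median for all unit vectors $\x$ in $L$ given subspaces of dimension at most $d$.
No independence, moments, tail bounds or functional inequalities are assumed,
and both terms are optimal under this hypothesis.
When the medians are close to one and the error is small, the subspace
Restricted Isometry Property follows.
If only convex Lipschitz functions concentrate, the corresponding bound on the
largest singular value still holds, while the bound on the smallest one can fail.
Under the same convex hypothesis, every seminorm of a suitably centered random vector
in $\RR^m$ is, with probability $0.99$, at most $CK\sqrt{\log(2m)}$ times its
Gaussian mean, and this factor is optimal.
\end{abstract}

\section{Introduction}
This paper asks how much must be known about a random projection
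before one can conclude that it preserves the geometry of low-dimensional subspaces.
Our answer is that it suffices to know the \emph{typical} fluctuation of its
Lipschitz statistics. Nothing needs to be known about rare events.

\subsection{Background}
The subspace Restricted Isometry Property (subspace RIP) says that a projection
$\mphi\in\RR^{n\times N}$ approximately preserves the pairwise distances of a given
collection of subspaces. It was proved for Gaussian matrices by Li, Liu and Gu \cite{LLG}.
Xu, Li and Gu \cite{XLG} then showed that it is a deterministic consequence of
near-isometry on the sum of each pair of subspaces; see \cite{JLG} for the analogous
statement on canonical angles. What remains is the probabilistic question of which
random matrices are near-isometries on a given $d$-dimensional subspace.

Two methods are used in \cite{XLG}. The first is a union bound over a net with $5^d$ points.
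It gives the optimal $n=O(d)$ at constant distortion when $\|\mphi\x\|$ has Gaussian tails,
but only $n=O(d^2)$ when the tails are exponential.
The second applies to heavier tails and rests on covariance estimation
\cite{ALPT1,ALPT2,SV}, which needs independent rows.
There are also results for independent columns \cite{BM}.

The general bounds that dispense with both Gaussian tails and independence assume
a functional inequality or log-concavity, and they lose a logarithm.
For a centered $d\times d$ matrix with Poincar\'e constant one, the matrix concentration
inequalities of \cite{ABY,HT} give a norm of order at most $\sqrt d\log d$.
Eldan and Lehec \cite{EL} compare any norm of an isotropic log-concave vector in $\RR^m$
with its Gaussian mean, at the cost of $\sqrt{\log m}$ and a thin-shell parameter.
Fernandez, Livshyts and Mui \cite{FLM} study the smallest singular value of log-concave
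matrices with dependent entries, and announce norm bounds that are sharp up to logarithms.

\subsection{Our Contribution}
We assume only that each Lipschitz function of $\mphi$ is within $K$ of its median
with probability $0.99$. In Gromov's terminology \cite{Gromov}, this is a bound on the
observable diameter at one level. Such a law may have disconnected support and no finite
moments, and the hypothesis does not support a union bound over even a hundred events.
We prove three results.
\begin{enumerate}
\item On a union of $L$ subspaces of dimension at most $d$, the uniform deviation of
$\|\mphi\x\|$ from its median is $O(K(\sqrt d+\log L))$ (Theorem \ref{thm:main}).
For one subspace this is the Gaussian rate, with no logarithmic loss.
\item If only \emph{convex} Lipschitz functions concentrate, the largest singular value
obeys the same estimate. In particular, a suitably centered $n\times N$ matrix has
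norm $O(K(\sqrt n+\sqrt N))$ (Theorem \ref{thm:convex}).
The estimate for the smallest singular value can then fail
(Proposition \ref{prop:counter}).
\item Under the convex hypothesis, the Gaussian comparison of Eldan and Lehec holds in
probability, for all seminorms and without log-concavity (Theorem \ref{thm:norms}).
\end{enumerate}
One consequence of the first result, together with the recent proof of the
Kannan--Lov\'asz--Simonovits (KLS) conjecture \cite{BKL}, is that the subspace RIP of
isotropic log-concave ensembles in \cite{XLG} needs no independence between rows.
The three theorems themselves do not use \cite{BKL}.

\subsection{Notations and Conventions}
The letters $c,C$ denote positive universal constants whose values may change.
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix.
Spaces of matrices are regarded as Euclidean spaces with inner product
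$\ip\A\B=\tr(\A^\T\B)$ and norm $\|\cdot\|_\F$. Lipschitz constants always refer to the
Euclidean structure. A function $f$ of a symmetric matrix is \emph{monotone} if
$\A\preceq\B$ implies $f(\A)\le f(\B)$. Subspaces are nonzero and deterministic, and
$\mathbb S(\set X)$ is the unit sphere of $\set X$.
We take $\Med\xi$ to be the smallest median of $\xi$. It lies in every interval that
contains $\xi$ with probability greater than $1/2$.

\subsection{Organization}
Section \ref{sec:prelim} gives the definitions and Section \ref{sec:main} states the main
theorems. Section \ref{sec:examples} applies them to several classes of random matrices.
Section \ref{sec:proof} proves Theorems \ref{thm:main} and \ref{thm:convex}.
Section \ref{sec:disc} discusses optimality and the origins of the methods,
and Section \ref{sec:concl} concludes. The two appendices prove
Theorem \ref{thm:norms} and Proposition \ref{prop:counter}.

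\section{Preliminaries}\label{sec:prelim}
\begin{definition}\label{def:conc}
Let $K>0$. A random element $\x$ of a finite-dimensional Euclidean space is
\emph{$K$-concentrated} if
\begin{equation}\label{eq:conc}
\PP\big(|f(\x)-\Med f(\x)|\le K\big)\ge0.99
\end{equation}
for every $1$-Lipschitz function $f$. It is \emph{convexly $K$-concentrated} if
\eqref{eq:conc} holds for every convex $1$-Lipschitz function $f$.
\end{definition}
If $\Var f(\x)\le\sigma^2$, then \eqref{eq:conc} holds with $K=11\sigma$. This follows from
Chebyshev's inequality, since a median is within $\sigma$ of the mean.
We will also use repeatedly that a Gaussian variable $\xi$ with standard deviation
$\sigma$ and arbitrary mean satisfies
\begin{equation}\label{eq:anti}
\PP(|\xi|\le u)\le u/\sigma .
\end{equation}

For subspaces $\set X_1,\set X_2$ of dimensions $d_1,d_2$ with orthogonal projections
$\set P_1,\set P_2$, the affinity and the projection Frobenius-norm distance are given by
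\[
\aff^2(\set X_1,\set X_2)=\tr(\set P_1\set P_2),\qquad
D^2(\set X_1,\set X_2)=\frac{d_1+d_2}2-\aff^2(\set X_1,\set X_2).
\]
We say that $\mphi$ has the \emph{$\varepsilon$-subspace RIP} on
$\set X_1,\dots,\set X_L$ if it preserves their dimensions and, for all $i\ne j$,
\[
\big|\aff^2(\mphi\set X_i,\mphi\set X_j)-\aff^2(\set X_i,\set X_j)\big|
\le\varepsilon\big(\min\{d_i,d_j\}-\aff^2(\set X_i,\set X_j)\big).
\]
Each $D^2(\set X_i,\set X_j)$ is then preserved up to a factor $1\pm\varepsilon$.

\begin{lemma}[{\cite[Theorem 2]{XLG}}]\label{lem:xlg}
Let $\delta\in(0,1/4)$. If $\big|\|\mphi\x\|^2-1\big|<\delta$ for all
$\x\in\mathbb S(\set X_1+\set X_2)$, then $\mphi$ has the $C\delta$-subspace RIP on
$\set X_1,\set X_2$.
\end{lemma}

\section{Main Theorems}\label{sec:main}
From now on $\mphi$ is a random $n\times N$ matrix, $\set X_1,\dots,\set X_L$ are subspaces
of $\RR^N$ of dimension at most $d$, and
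\[
\mu(\x)=\Med\|\mphi\x\|.
\]

\begin{theorem}\label{thm:main}
If $\mphi$ is $K$-concentrated, then with probability at least $0.99$,
\begin{equation}\label{eq:main}
\max_{l\le L}\ \sup_{\x\in\mathbb S(\set X_l)}\big|\|\mphi\x\|-\mu(\x)\big|
\le CK\big(\sqrt d+\log L\big).
\end{equation}
\end{theorem}

\begin{remark}\label{rem:tails}
The left side of \eqref{eq:main} is itself a $1$-Lipschitz function of $\mphi$,
and the theorem locates its median. Any stronger tail bound that is available for
Lipschitz functions therefore applies to it directly.
\end{remark}

\begin{corollary}\label{cor:srip}
Let $\mphi$ be $K$-concentrated, with $|\mu(\x)-1|\le\delta_0$ for all unit vectors $\x$.
If $\varepsilon\in(0,1)$ and $\delta_0+K(\sqrt d+\log L)\le c\varepsilon$, then $\mphi$ has the
$\varepsilon$-subspace RIP on $\set X_1,\dots,\set X_L$ with probability at least $0.99$.
\end{corollary}
\begin{proof}
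Apply Theorem \ref{thm:main} to the at most $L^2$ subspaces $\set X_i+\set X_j$,
and then Lemma \ref{lem:xlg}.
\end{proof}

For discrete distributions, concentration is often available only for convex functions.
This is enough for upper bounds.

\begin{theorem}\label{thm:convex}
Let $\mphi$ be convexly $K$-concentrated.
\begin{enumerate}
\item[i)] With probability at least $0.99$, for all $l\le L$,
\[
\sup_{\x\in\mathbb S(\set X_l)}\|\mphi\x\|\le
\sup_{\x\in\mathbb S(\set X_l)}\mu(\x)+CK\big(\sqrt d+\log L\big).
\]
\item[ii)] There is a deterministic matrix $\M$ such that
$\|\mphi-\M\|\le CK(\sqrt n+\sqrt N)$ with probability at least $0.99$.
\end{enumerate}
\end{theorem}

Beyond subspaces a logarithm is unavoidable, and we determine its order.

\begin{theorem}\label{thm:norms}
Let $\x\in\RR^m$ be convexly $K$-concentrated and let $\g\in\RR^m$ be standard Gaussian.
There is a deterministic vector $\bar\x$ such that, for every seminorm $\varphi$ on $\RR^m$,
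\[
\PP\Big(\varphi(\x-\bar\x)\le CK\sqrt{\log(2m)}\;\EE\varphi(\g)\Big)\ge0.99 .
\]
\end{theorem}

Finally, convex functions do not suffice for the lower half of Theorem \ref{thm:main}.

\begin{proposition}\label{prop:counter}
Let $d\ge2$ and $n=\lfloor d^{3/2}\rfloor$. Let $\G$ be an $n\times d$ standard Gaussian
matrix, let $\w$ be an independent uniform unit vector in $\RR^d$, and put
$\mphi=n^{-1/2}\G(\I-\frac12\w\w^\T)$.
Then $\Var f(\mphi)\le4/n$ for every convex $1$-Lipschitz $f$.
However, as $d\to\infty$, we have $\mu(\x)\to1$ uniformly over unit vectors $\x$, while
$\|\mphi\w\|\to1/2$ in probability.
\end{proposition}
In this example $K\sqrt d=O(d^{-1/4})$, yet $\mphi$ is not a near-isometry on $\RR^d$.

\section{Random Matrices Without Independence}\label{sec:examples}
\subsection{Example: Bounded Variance}
\begin{corollary}\label{cor:var}
Assume that $\EE\mphi^\T\mphi=\I$ and that $\Var f(\mphi)\le\alpha/n$ for every $1$-Lipschitz $f$.
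If $\varepsilon\in(0,1)$ and $n\ge C\alpha\varepsilon^{-2}(d+\log^2L)$, then $\mphi$ has the
$\varepsilon$-subspace RIP on $\set X_1,\dots,\set X_L$ with probability at least
$1-C\alpha/(\varepsilon^2n)$.
\end{corollary}
\begin{proof}
We may take $K=11\sqrt{\alpha/n}$. For a unit vector $\x$, the variable $\|\mphi\x\|$ has
second moment $1$ and variance at most $\alpha/n$, so $|\mu(\x)-1|\le2\sqrt{\alpha/n}$.
Let $f(\mphi)$ be the supremum of $\big|\|\mphi\x\|-1\big|$ over all the spheres
$\mathbb S(\set X_i+\set X_j)$. By Theorem \ref{thm:main},
\begin{equation}\label{eq:medf}
\Med f(\mphi)\le C\sqrt{\alpha/n}\,(\sqrt d+\log L).
\end{equation}
Apply Chebyshev's inequality to $f$, and then Lemma \ref{lem:xlg}.
\end{proof}

\subsection{Example: Log-Concave Ensembles With Dependent Rows}
By \cite[Theorem 1.1]{BKL}, an isotropic log-concave vector in any dimension satisfies
$\Var f\le C\,\EE\|\nabla f\|^2$ for all locally Lipschitz $f$. It follows that
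$\PP(|f-\Med f|>Ct)\le2\mathrm e^{-t}$ for $1$-Lipschitz $f$ and $t>0$
\cite[Chapter 3]{Ledoux}.

\begin{corollary}\label{cor:lc}
Assume that $\sqrt n\,\mphi$ is isotropic and log-concave as a vector in $\RR^{nN}$.
For every $d$-dimensional subspace $\set X$ and every $t>0$,
\[
\PP\bigg(\sup_{\x\in\mathbb S(\set X)}\big|\|\mphi\x\|-1\big|>
C\frac{\sqrt d+t}{\sqrt n}\bigg)\le2\mathrm e^{-t}.
\]
If $\varepsilon\in(0,1)$ and $n\ge C\varepsilon^{-2}(d+\log^2L)$, then $\mphi$ has the
$\varepsilon$-subspace RIP on $\set X_1,\dots,\set X_L$ with probability at least
$1-2\mathrm e^{-c\varepsilon\sqrt n}$.
\end{corollary}
\begin{proof}
The hypotheses of Corollary \ref{cor:var} hold with $\alpha=C$. Use \eqref{eq:medf}
together with the exponential tail bound.
\end{proof}
The number of rows and the probability are of the same order as those obtained in
\cite{XLG} for independent rows.

\subsection{Example: Bounded Dependent Entries}
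Let $\X\in[-1,1]^{n\times N}$ satisfy $\Var f(\X)\le\alpha\sum_e\EE\Var_ef(\X)$ for all bounded
measurable $f$. Here $\Var_e$ is the variance conditional on all entries other than $e$,
so the assumption is a spectral gap for the Glauber dynamics.
If $\X^{(e)}$ is obtained by resampling the entry $e$, then
$\EE\Var_ef=\EE(f(\X)-f(\X^{(e)}))_+^2$.
For convex $f$ this is at most $4\,\EE(\partial_ef(\X))^2$, where $\partial f$ is a subgradient.
Hence $\X$ is convexly $22\sqrt\alpha$-concentrated, and Theorems \ref{thm:convex} and
\ref{thm:norms} apply. For instance, if $\EE\X^\T\X\preceq n\I$, then with probability at least
$0.99$ the norm of $\X$ on a given $d$-dimensional subspace is at most $\sqrt n+C\sqrt{\alpha d}$.

\section{Proof of Theorems \ref{thm:main} and \ref{thm:convex}}\label{sec:proof}
The main step is a bound on the largest eigenvalue of a symmetric matrix $\Y$.
We test concentration on the convex function $-\log\det(\omega\I-\Y)$, translated by an
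independent Gaussian matrix. The translation reveals a random linear measurement of the
resolvent $(\omega\I-\Y)^{-1}$, and the size of that measurement is much larger than the
Lipschitz constant. So the resolvent must be nearly deterministic.
For a centered matrix this is possible only if $\omega=O(\sqrt d)$.

\subsection{Two Consequences of Definition \ref{def:conc}}
The first lemma replaces the mean, which need not exist.

\begin{lemma}\label{lem:center}
Let $\x$ be a random vector. Suppose that, for each $\va$, the variable $\ip\va\x$ lies in
some deterministic interval of length $4\|\va\|$ with probability at least $0.96$.
Then there are a vector $\bar\x$ and an event $S$ with $\PP(S)\ge3/4$ such that
\begin{equation}\label{eq:center}
\EE\big[\mathbf 1_S\ip\va{\x-\bar\x}^2\big]\le C_1\|\va\|^2\quad\text{for all }\va,
\end{equation}
where $C_1$ is a universal constant.
\end{lemma}
\begin{proof}
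Let $\x'$ be an independent copy of $\x$ and let $\y=\x-\x'$. Then
$\PP(|\ip\va\y|>4\|\va\|)\le0.08$ for each $\va$.
Fix $\Q\succeq0$ with $\tr\Q=1$, and draw $\va\sim\mathcal N(0,\Q)$ independently.
Since $\PP(\|\va\|>20)\le0.0025$, we have $\PP(|\ip\va\y|>80)\le0.0825$.
Applying \eqref{eq:anti} conditionally on $\y$ gives, with $C_0=32000$,
\[
\PP(\y^\T\Q\y>C_0^2)\le0.0825+80/C_0=0.085 .
\]
Choose a ball that contains $\y$ with probability at least $0.995$. Consider the measurable
weights $0\le\chi\le1$ that vanish outside this ball and satisfy $\EE\chi(\y)\ge0.91$.
The matrices $\EE[\chi(\y)\y\y^\T]$ form a bounded convex set. For each $\Q$, one of them has
inner product at most $C_0^2$ with $\Q$. By the minimax theorem, applied to the closure
of this set, a single weight satisfies $\EE[\chi(\y)\y\y^\T]\preceq2C_0^2\I$.

Let $\set S=\{\z:\EE\chi(\z-\x')\ge0.6\}$ and $S=\{\x\in\set S\}$.
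Markov's inequality gives $\PP(S^c)\le0.09/0.4<1/4$.
For $\z,\z'\in\set S$ we have $\EE\min\{\chi(\z-\x'),\chi(\z'-\x')\}\ge0.2$. Therefore
\[
\ip\va{\z-\z'}^2\le10\big(h(\z)+h(\z')\big),\qquad
h(\z)=\EE\big[\chi(\z-\x')\ip\va{\z-\x'}^2\big].
\]
Since $\EE h(\x)\le2C_0^2\|\va\|^2$, integration over $\z,\z'\in\set S$ shows that the law of
$\x$ conditional on $S$ has covariance at most $C\I$. Take $\bar\x=\EE[\x\mid S]$.
\end{proof}

The second lemma replaces the union bound over the $L$ subspaces.

\begin{lemma}\label{lem:max}
Let $\x$ be $1$-concentrated, and let $f_1,\dots,f_L$ be $1$-Lipschitz with $\Med f_l(\x)\le0$. Then
\[
\PP\Big(\max_lf_l(\x)\le2+\lceil\log_2L\rceil\Big)\ge0.99 .
\]
If all the $f_l$ are convex, it suffices that $\x$ is convexly $1$-concentrated.
\end{lemma}
\begin{proof}
Let $\nu$ be the law of $\x$, and put $p=0.01$ and $J=\lceil\log_2L\rceil$.
We construct closed sets $\set R_0\supseteq\dots\supseteq\set R_L$, starting from the whole space.
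Given $\set R_{l-1}$, put $a_j=\nu(\set R_{l-1}\cap\{f_l>1+j\})$ for integers $j\ge0$.
Then $a_0\le p$. Some $j\le J$ satisfies $a_j\le2a_{j+1}+p/L$: if all $j<J$ fail,
then $a_J\le2^{-J}p\le p/L$. For such a $j$ set
\[
\set R_l=\set R_{l-1}\cap\{f_l\le1+j\},\qquad
\set E_l=\set R_{l-1}\cap\{f_l>2+j\}.
\]
Thus $\nu(\set R_{l-1}\setminus\set R_l)\le\min\{p,\,2\nu(\set E_l)+p/L\}$.

We show by induction that $\nu(\set R_k)\ge1-3p$. The induction hypothesis gives
$\nu(\set R_k)\ge1-4p>1/2$, so the distance to $\set R_k$ has median zero.
This distance is $1$-Lipschitz, and it is convex if the $f_l$ are convex.
It exceeds $1$ on the disjoint sets $\set E_1,\dots,\set E_k$.
Hence $\sum_{l\le k}\nu(\set E_l)\le p$, and $\nu(\set R_k)\ge1-3p$ follows.

In particular $\Med\max_lf_l(\x)\le1+J$. Now apply \eqref{eq:conc} to $\max_lf_l$.
\end{proof}

\subsection{The Log-Determinant Under Gaussian Noise}
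Let $(\B_t)_{t\ge0}$ be a standard Brownian motion in the Euclidean space of real symmetric
$d\times d$ matrices. For symmetric $\mathbf H$ it satisfies
$\mathrm d\B\,\mathbf H\dd\B=\frac12\big((\tr\mathbf H)\I+\mathbf H\big)\dd t$.
The constants in the next lemma do not depend on $d$ or $\kappa$.

\begin{lemma}\label{lem:flow}
Let $0<\beta\le1/4$ and $T=1/\beta$. Let $\A\succ0$ and $\kappa\in\RR$ satisfy
$\|\A^{-1}\|_\F\le\beta$ and $|\tr\A^{-1}-\kappa|\le\beta$.
Put $\A_t=\A+\frac{\kappa t}2\I-\B_t$.
With probability at least $1-C\sqrt\beta$, we have $\A_T\succ0$, $\|\A_T^{-1}\|_\F\le2\beta$, and
\begin{equation}\label{eq:flow}
\Big|\log\det\A-\log\det\A_T+\frac{\kappa^2T}4-\ip{\A^{-1}}{\B_T}\Big|\le\beta^{3/4}.
\end{equation}
\end{lemma}
\begin{proof}
Put $\G_t=\A_t^{-1}$ and $z_t=\tr\G_t-\kappa$. As long as $\A_t\succ0$, It\^o's formula gives
\begin{align}
\mathrm d\G&=\G\dd\B\,\G+\tfrac12\big(z\G^2+\G^3\big)\dd t,\nonumber\\
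\mathrm dz&=\ip{\G^2}{\mathrm d\B}+\tfrac12\big(z\tr\G^2+\tr\G^3\big)\dd t,\nonumber\\
-\mathrm d\log\det\A_t&=\ip\G{\mathrm d\B}+\tfrac14\big(z^2+\|\G\|_\F^2-\kappa^2\big)\dd t.
\label{eq:ito}
\end{align}
Let $V_t=(\G_t-\G_0,\,z_t-z_0)$, with Euclidean norm $|V_t|$, and let $\tau$ be the first time
that $|V_t|=\beta$. Up to time $\tau$ we have $\|\G_t\|_\F\le2\beta$ and $|z_t|\le2\beta$.
In particular $\A_t$ stays positive definite.
Each of the two components of $V_t$ then has drift of norm at most $8\beta^3$, and
total quadratic variation growing at rate at most $\|\G_t\|_\F^4\le16\beta^4$.
So for $t\le T$,
\[
\EE|V_{t\wedge\tau}|^2\le64\beta^4t+256\beta^6t^2\le128\beta^3 ,
\]
and consequently $\PP(\tau\le T)\le128\beta$.
On $\{\tau>T\}$, by \eqref{eq:ito}, the expression in \eqref{eq:flow} is the absolute value of
\[
\int_0^{T\wedge\tau}\ip{\G_t-\G_0}{\mathrm d\B_t}
+\frac14\int_0^{T\wedge\tau}\big(z_t^2+\|\G_t\|_\F^2\big)\dd t .
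\]
The first term has second moment at most $128\beta^3T=128\beta^2$, and the second term is at
most $2\beta$. By Markov's inequality, their sum exceeds $\beta^{3/4}$ in absolute value
with probability at most $C\sqrt\beta$.
\end{proof}

\subsection{The Largest Eigenvalue}
\begin{proposition}\label{prop:core}
Let $\Y$ be a random real symmetric $d\times d$ matrix with the following properties.
\begin{enumerate}
\item[a)] For every convex, monotone, $1$-Lipschitz $f$ there is a number $m_f$ such that
$\PP(|f(\Y)-m_f|\le1)\ge0.98$.
\item[b)] There is an event $S$ with $\PP(S)\ge3/4$ such that
$\EE[\mathbf 1_S\ip\A\Y^2]\le C_1\|\A\|_\F^2$ for all symmetric $\A$.
\end{enumerate}
Then $\lambda_{\max}(\Y)\le C\sqrt d$ with probability at least $0.98$.
\end{proposition}
\begin{proof}
Let $\beta\le1/4$ be a small universal constant, which is fixed in Step 2.

\emph{Step 1: placing the barrier.}
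Let $f_0(\Y)$ be the unique $\theta>\lambda_{\max}(\Y)$ with $\|(\theta\I-\Y)^{-1}\|_\F=\beta$.
We have $f_0(\Y)\le\theta$ exactly when $\theta\I-\Y$ lies in the convex set
$\{\Z\succ0:\tr\Z^{-2}\le\beta^2\}$, so $f_0$ is convex.
It is monotone and satisfies $f_0(\Y+t\I)=f_0(\Y)+t$, so it is $1$-Lipschitz.
Put $\omega=m_{f_0}+1$. With probability at least $0.98$,
\begin{equation}\label{eq:omega}
0\le\omega-f_0(\Y)\le2 .
\end{equation}
Since $\lambda_{\max}<f_0$, it suffices to prove that $\omega\le C\sqrt d$.

Write $\G(\Y)=(\omega\I-\Y)^{-1}$. Every eigenvalue of $f_0(\Y)\I-\Y$ is at least $1/\beta\ge4$,
so \eqref{eq:omega} implies
\begin{equation}\label{eq:size}
\G(\Y)\succ0,\qquad\beta/2\le\|\G(\Y)\|_\F\le\beta .
\end{equation}
With suprema taken over all $\Q\succ0$ satisfying $\|\Q\|_\F\le2\beta$, define
\begin{align*}
f_1(\Y)&=\sup_\Q\big\{2\tr\Q-\ip{\Q^2}{\omega\I-\Y}\big\},\\
f_2(\Y)&=\sup_\Q\big\{\log\det\Q+d-\ip\Q{\omega\I-\Y}\big\}.
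\end{align*}
Both functions are finite, convex and monotone on all symmetric matrices.
Their Lipschitz constants are at most $4\beta^2$ and $2\beta$, respectively.
If $\omega\I-\Y\succ0$ and $\|\G(\Y)\|_\F\le2\beta$, both suprema are attained at $\Q=\G(\Y)$, and
\begin{equation}\label{eq:f12}
f_1(\Y)=\tr\G(\Y),\qquad f_2(\Y)=-\log\det(\omega\I-\Y).
\end{equation}
By a), there is $\kappa$ such that $|f_1(\Y)-\kappa|\le4\beta^2\le\beta$ with probability at
least $0.98$. Call a matrix \emph{good} if it satisfies this inequality and \eqref{eq:omega}.
Then $\Y$ is good with probability at least $0.96$. For every good $\Y$,
Lemma \ref{lem:flow} applies to $\A=\omega\I-\Y$ with this same $\kappa$.

\emph{Step 2: the resolvent is nearly deterministic.}
Let $\Y'$ be an independent copy of $\Y$, let $\B_T$ be independent of both, and put
\[
F(\Y)=f_2\Big(\Y+\B_T-\frac{\kappa T}2\I\Big).
\]
For each value of $\B_T$, the function $F$ is convex, monotone and $2\beta$-Lipschitz. By a),
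\begin{equation}\label{eq:pair}
\PP\big(|F(\Y)-F(\Y')|>4\beta\big)\le0.04 .
\end{equation}
Now fix good matrices $\Y,\Y'$ with $\|\G(\Y)-\G(\Y')\|_\F>\beta/8$.
By Lemma \ref{lem:flow} and \eqref{eq:f12}, with probability at least $1-C\sqrt\beta$ over $\B_T$,
the difference $F(\Y)-F(\Y')$ is within $2\beta^{3/4}$ of
\[
f_2(\Y)-f_2(\Y')+\ip{\G(\Y)-\G(\Y')}{\B_T}.
\]
This is a Gaussian variable with standard deviation greater than $\sqrt\beta/8$.
By \eqref{eq:anti}, the probability that $|F(\Y)-F(\Y')|\le4\beta$ is at most $C\beta^{1/4}$.
Fix $\beta$ so that this is at most $1/2$.
By \eqref{eq:pair} and Fubini's theorem, such pairs $(\Y,\Y')$ have probability at most $0.08$.

So with probability at least $0.92-0.08=0.84$, both matrices are good and their resolvents
are within $\beta/8$ of each other. Fixing a suitable value of $\Y'$, we obtain a deterministic
symmetric matrix $\G_*$ with $\|\G_*\|_\F\le\beta$ such that the event
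\[
E=S\cap\big\{\Y\text{ is good and }\|\G(\Y)-\G_*\|_\F\le\beta/8\big\}
\]
has probability at least $0.84-0.25>1/2$.

\emph{Step 3: using the centering.}
We may assume $\omega\ge16\sqrt d/\beta$. Let $\set P$ be the spectral projection of $\Y$
onto $(\omega/2,\infty)$. On $E$ we have
$\|\G(\Y)(\I-\set P)\|_\F\le2\sqrt d/\omega\le\beta/8$. Hence, by \eqref{eq:size},
\[
\|\G_*\set P\|_\F\ge\|\G(\Y)\set P\|_\F-\beta/8\ge\beta/4 .
\]
On the other hand $\set P\preceq4\omega^{-2}\Y^2$. Applying b) to each coordinate of $\Y\vu$
for unit vectors $\vu$ gives $\EE[\mathbf 1_S\Y^2]\preceq C_1d\,\I$. Therefore
\[
\frac{\beta^2}{32}\le\EE\big[\mathbf 1_E\tr(\G_*\set P\G_*)\big]
\le\frac4{\omega^2}\tr\big(\G_*\EE[\mathbf 1_S\Y^2]\G_*\big)
\le\frac{4C_1d\beta^2}{\omega^2},
\]
that is, $\omega^2\le128C_1d$.
\end{proof}

\subsection{The General Case}
In both proofs, $\U$ is a matrix whose columns form an orthonormal basis of one of the
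subspaces $\set X_l$, and $\X=\mphi\U$. The map $\mphi\mapsto\X$ is linear and $1$-Lipschitz,
so $\X$ inherits the concentration of $\mphi$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\Y=(\X^\T\X)^{1/2}$. The map $\X\mapsto\Y$ is $\sqrt2$-Lipschitz \cite{AY}.
Indeed, $\Y$ is a diagonal block of the absolute value of
$\big(\begin{smallmatrix}0&\X\\ \X^\T&0\end{smallmatrix}\big)$, and the absolute value is
$1$-Lipschitz on symmetric matrices.
Rescale so that $\sqrt2K=1$. Then $\Y$ is $1$-concentrated.
Let $\M$ be its center from Lemma \ref{lem:center}.
Proposition \ref{prop:core} applies to both $\Y-\M$ and $\M-\Y$.
So $\|\Y-\M\|\le C\sqrt d$ with probability at least $0.96$.

Since $\|\X\z\|=\|\Y\z\|$, on this event $\big|\|\X\z\|-\|\M\z\|\big|\le C\sqrt d$ for all unit $\z$.
It follows that $\big|\mu(\U\z)-\|\M\z\|\big|\le C\sqrt d$ as well.
Undoing the scaling, the $1$-Lipschitz function
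$\sup_{\x\in\mathbb S(\set X_l)}\big|\|\mphi\x\|-\mu(\x)\big|$ of $\mphi$ has median at most $CK\sqrt d$.
This holds for every $l$, and Lemma \ref{lem:max} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
Rescale so that $K=1$. Put
\[
\Lambda=\Med\|\X\|,\qquad R=\sup_{\x\in\mathbb S(\set X_l)}\mu(\x),\qquad
q(\Z)=\frac{\Z^\T\Z}{2\Lambda+2},\qquad\Y=q(\X).
\]
The convex set $\set K=\{\Z:\|\Z\|\le\Lambda+1\}$ contains $\X$ with probability at least $0.99$.
The map $q$ is $1$-Lipschitz on $\set K$ and convex in the semidefinite order.
So if $f$ is convex, monotone and $1$-Lipschitz, then $f\circ q$ is convex and $1$-Lipschitz
on $\set K$. The formula
$\Z\mapsto\inf_{\Z'\in\set K}\{f(q(\Z'))+\|\Z-\Z'\|_\F\}$ extends it to the whole space with
both properties. Hence $\Y$ satisfies condition a) of Proposition \ref{prop:core}.

Apply a) to $\ip{\A_+}\cdot$ and $\ip{\A_-}\cdot$, where $\A_\pm$ are the positive and negative
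parts of a symmetric matrix $\A$. This verifies the hypothesis of Lemma \ref{lem:center}
for $\Y$. Let $\M$ be the resulting center.
Condition a) is invariant under translation, so
$\lambda_{\max}(\Y-\M)\le C\sqrt d$ with probability at least $0.98$.

For a unit vector $\z$, \eqref{eq:center} gives $\z^\T\M\z\le\z^\T\Y\z+C$ with probability at
least $0.7$. Also $\z^\T\Y\z\le R^2/(2\Lambda+2)$ with probability at least $1/2$.
These two events intersect, so $\lambda_{\max}(\M)\le R^2/(2\Lambda+2)+C$. Altogether,
\[
\Lambda^2\le R^2+C(\Lambda+1)\sqrt d,\qquad\text{which implies}\qquad\Lambda\le R+C\sqrt d .
\]
Part i) follows from the convex case of Lemma \ref{lem:max}.

For ii), now let $\M$ be the center of $\mphi$ given by Lemma \ref{lem:center}.
By \eqref{eq:center} and Markov's inequality, $\Med\|(\mphi-\M)\x\|\le C\sqrt n$ for every
unit $\x$. Apply i) to $\mphi-\M$ and the single subspace $\RR^N$.
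\end{proof}

\section{Discussions}\label{sec:disc}
\paragraph{Optimality.}
A $d\times d$ standard Gaussian matrix has $K=O(1)$, medians $\mu(\x)\sim\sqrt d$ and norm
$\sim2\sqrt d$. So the term $K\sqrt d$ is needed.
Independent two-sided exponential variables $\xi_1,\dots,\xi_L$ satisfy a dimension-free
Poincar\'e inequality \cite{Ledoux}. Thus $\I+K\operatorname{diag}(\xi_1,\dots,\xi_L)$ is
$CK$-concentrated, and its deviation on the $L$ coordinate axes is of order $K\log L$.
The same variables with the $\ell_\infty$ norm show that the factor $\sqrt{\log(2m)}$ in
Theorem \ref{thm:norms} cannot be reduced.

\paragraph{Scope.}
The exponential Johnson--Lindenstrauss property used in \cite{XLG} asks for very strong tails
of the particular functions $\|\mphi\x\|$. Definition \ref{def:conc} asks for no tails, but it
involves all Lipschitz functions. Our results therefore complement, and do not replace,
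those of \cite{XLG} on Bernoulli matrices, partial Fourier matrices and strongly regular rows.
For log-concave laws, weak concentration is known to imply a Poincar\'e inequality \cite{Milman}.
For general laws it does not, since a small part of the mass can be placed anywhere.

\paragraph{Origins of the methods.}
Controlling an extreme eigenvalue by a resolvent barrier is an idea of Batson, Spielman and
Srivastava \cite{BSS}, applied to independent rows in \cite{SV}.
Moving the spectral parameter so as to cancel the drift of the resolvent, as in
Lemma \ref{lem:flow}, is the method of characteristics; see \cite{vSW}.
Lemma \ref{lem:center} uses the minimax and Gaussian rounding arguments of robust mean
estimation \cite{DL,DKP}, and Lemma \ref{lem:max} is a region-growing argument in the spirit
of \cite{LR}. The step that we believe to be new is Step 2 of Proposition \ref{prop:core},
where scalar concentration of randomly translated convex functions forces a gradient to be
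nearly deterministic. The same step drives the proof of Theorem \ref{thm:norms}.

\section{Conclusion}\label{sec:concl}
Concentration of Lipschitz functions at one confidence level gives near-isometry on a
subspace at the Gaussian rate, once the medians are normalized. It therefore gives subspace
RIP with no assumption of independence or tail decay.
Convex concentration at one level gives the corresponding upper bounds but not the lower ones.
We leave open how many rows guarantee near-isometry under convex concentration with
$K=O(n^{-1/2})$ and normalized medians. By Proposition \ref{prop:counter}, the order is at least $d^{3/2}$.

\section{Appendix: Proof of Theorem \ref{thm:norms}}
Rescale so that $K=1$, and translate so that the center from Lemma \ref{lem:center} is
$\bar\x=0$. By \eqref{eq:center} and \eqref{eq:conc},
\begin{equation}\label{eq:lin}
\Med\|\x\|\le C\sqrt m,\qquad\PP\big(|\ip\x\vt|\le C\|\vt\|\big)\ge0.99\quad\text{for each }\vt .
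\end{equation}
We may assume that $\varphi$ has Lipschitz constant exactly $1$.
Then $\varphi(\y)=\max_{\vt\in\set T}\ip\y\vt$ for a symmetric compact convex subset $\set T$ of the
unit ball, and $w=\EE\varphi(\g)\ge1/2$. Put
\[
\ell=\lceil\log_2(2m)\rceil,\quad s=64,\quad\eta=\frac w{\sqrt\ell},\quad r_k=2^{-k},\quad
\delta_k=2\eta+5sr_k,\quad\lambda_k=\frac{s^2\delta_k}{r_k^2}.
\]
For $0\le k\le\ell$, $\vu\in\set T$ and $\vb\in\RR^m$, define
\begin{align*}
\psi_{k,\vu}(\y)&=\max\Big\{\ip\y\vt-\frac{\lambda_k}2\|\vt\|^2:\ \vu+\vt\in\set T,\ \|\vt\|\le r_k\Big\},\\
V(k,\vu,\vb)&=\ip\vb\vu+\Med\psi_{k,\vu}(\x+\vb).
\end{align*}
The median is over $\x$ alone. Since $\vu+\vt\in\set T$ in the maximum, we have
\begin{equation}\label{eq:V}
|V(k,\vu,\vb)-V(k,\vu,\vb')|\le\varphi(\vb-\vb'),\qquad
V(k,\vu,\vb)\le\varphi(\vb)+Cr_k\sqrt m .
\end{equation}
The next lemma says that either Gaussian noise increases $V$, or the radius can be halved
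at a small cost.

\begin{lemma}\label{lem:dich}
There is a universal $C_2$ such that, for all $k<\ell$, $\vu\in\set T$ and $\vb\in\RR^m$,
at least one of the following holds:
\begin{enumerate}
\item[a)] $\EE V(k,\vu,\vb+s\g)\ge V(k,\vu,\vb)+2\eta$;
\item[b)] $V(k+1,\vu',\vb)\ge V(k,\vu,\vb)-C_2\delta_k$ for some $\vu'\in\set T$.
\end{enumerate}
\end{lemma}
\begin{proof}
We drop the subscripts $k,\vu$, and take $\g$ independent of $\x$.
The function $\psi$ is convex and $r$-Lipschitz. Its gradient at $\y$ is the unique maximizer
$\vt(\y)$. Strong concavity of the objective gives
\[
\psi(\y')-\psi(\y)-\ip{\vt(\y)}{\y'-\y}\ge\frac\lambda2\|\vt(\y')-\vt(\y)\|^2 .
\]
Write $H_\x(\g)=\psi(\x+\vb+s\g)$ and $\vt_\x=\vt(\x+\vb)$. Then
\begin{equation}\label{eq:gain}
\gamma(\x):=\EE_\g H_\x(\g)-H_\x(0)\ge\frac\lambda2\,\EE_\g\|\vt(\x+\vb+s\g)-\vt_\x\|^2 .
\end{equation}
Let $H(\g)$ be the median of $H_\x(\g)$ over $\x$. Both $H_\x$ and $H$ are $sr$-Lipschitz in $\g$.
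For each $\g$, we have $|H_\x(\g)-H(\g)|\le r$ with probability at least $0.99$ over $\x$.

\emph{Case 1: $\PP(\gamma(\x)>\delta)>0.05$.}
By Fubini's theorem and Markov's inequality, the set of $\x$ with
$\PP_\g(|H_\x(\g)-H(\g)|>r)>1/2$ has probability at most $0.02$.
So we can fix an $\x$ outside this set with $\gamma(\x)>\delta$ and $|H_\x(0)-H(0)|\le r$.
By the Gaussian Poincar\'e inequality, $H_\x(\g)-H(\g)$ has standard deviation at most $2sr$.
It lies in $[-r,r]$ with probability at least $1/2$, so its mean is at most $4sr$. Thus
\[
\EE H(\g)\ge H_\x(0)+\delta-4sr\ge H(0)+\delta-5sr=H(0)+2\eta ,
\]
which is a).

\emph{Case 2: $\PP(\gamma(\x)\le\delta)\ge0.95$.}
If $\gamma(\x)\le\delta$, the Gaussian Poincar\'e inequality and \eqref{eq:gain} give
\[
\Var_\g\big(H_\x(\g)-s\ip{\vt_\x}\g\big)\le2s^2\delta/\lambda=2r^2 .
\]
Consider two such points $\x,\x'$ with $\|\vt_\x-\vt_{\x'}\|>r/2$.
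Then $H_\x(\g)-H_{\x'}(\g)$ is the sum of a Gaussian variable with standard deviation greater
than $32r$ and a centered variable with variance at most $8r^2$.
The latter exceeds $6r$ in absolute value with probability at most $2/9$. So by \eqref{eq:anti},
\[
\PP_\g\big(|H_\x(\g)-H_{\x'}(\g)|\le2r\big)\le\frac29+\frac{8r}{32r}<\frac12 .
\]
For independent copies $\x,\x'$ and each $\g$, the difference exceeds $2r$ in absolute value with
probability at most $0.02$. Hence such pairs have probability at most $0.04$, and
$\PP(\|\vt_\x-\vt_{\x'}\|\le r/2)\ge0.86$.
Fix a value $\vt_*$ of $\vt_{\x'}$ with $\PP(\|\vt_\x-\vt_*\|\le r/2)\ge0.86$, and put
$\vu'=\vu+\vt_*\in\set T$.
On the last event, $\vt_\x-\vt_*$ is feasible in the definition of $\psi_{k+1,\vu'}$, so
\[
\ip\vb{\vt_*}+\psi_{k+1,\vu'}(\x+\vb)\ge H_\x(0)-\ip\x{\vt_*}-\frac{s^2\delta_{k+1}}2 .
\]
By \eqref{eq:lin}, the left side is therefore at least $H(0)-Cr-s^2\delta_k/2$ with probability
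at least $0.84$. Taking its median gives b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:norms}]
Define
\[
W(\vb)=\sup_{0\le k\le\ell,\ \vu\in\set T}\Big\{V(k,\vu,\vb)+\sum_{i=0}^{k-1}(C_2\delta_i+\eta)\Big\}.
\]
The sum is at most $Cw\sqrt\ell$. By \eqref{eq:V}, $W$ is finite and
$|W(\vb)-W(\vb')|\le\varphi(\vb-\vb')$.
Given $\vb$, choose $(k,\vu)$ at which the expression in braces exceeds $W(\vb)-\eta$.
If $k=\ell$, then \eqref{eq:V} gives $W(\vb)\le\varphi(\vb)+C_3w\sqrt\ell$ with $C_3$ universal.
If $k<\ell$, then alternative b) of Lemma \ref{lem:dich} would give a value larger than $W(\vb)$.
So a) holds, and
\begin{equation}\label{eq:drift}
\EE W(\vb+s\g)\ge W(\vb)+\eta .
\end{equation}
Put $h=\frac12(W(0)-C_3w\sqrt\ell)$. If $\varphi(\vb)<h$, then
$W(\vb)\ge W(0)-\varphi(\vb)>\varphi(\vb)+C_3w\sqrt\ell$. This excludes $k=\ell$, so \eqref{eq:drift} holds.

Let $\vb_j=s(\g_1+\dots+\g_j)$ be a Gaussian random walk. Let $\tau$ be the first $j\ge0$ with
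$\varphi(\vb_j)\ge h$, and let $J=4s^2\ell$.
By \eqref{eq:drift}, and since $\varphi(\vb_j)$ is a submartingale, optional stopping gives
\[
\eta\,\EE(\tau\wedge J)\le\EE W(\vb_{\tau\wedge J})-W(0)\le\EE\varphi(\vb_{\tau\wedge J})
\le\EE\varphi(\vb_J)=2s^2w\sqrt\ell .
\]
Thus $\EE(\tau\wedge J)\le J/2$, and so $\PP(\tau\le J)\ge1/2$.
It follows that $h/2\le\EE\varphi(\vb_{\tau\wedge J})\le2s^2w\sqrt\ell$, that is, $W(0)\le Cw\sqrt\ell$.
Finally,
\[
\Med\varphi(\x)\le V(0,0,0)+\lambda_0/2\le W(0)+Cw\le Cw\sqrt\ell .
\]
One more application of \eqref{eq:conc}, to $\varphi$, completes the proof.
\end{proof}

\section{Appendix: Proof of Proposition \ref{prop:counter}}
For a fixed unit vector $\x$, the variable $\|\mphi\x\|^2$ has the law of
$n^{-1}\chi_n^2\cdot(1-\frac34\ip\w\x^2)$ with independent factors.
The variable $\|\mphi\w\|^2$ has the law of $\chi_n^2/(4n)$. This proves the two limits.

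It remains to show that $\Var f(\G\B_\w)\le4$ for convex $1$-Lipschitz $f$, where
$\B_\w=\I-\frac12\w\w^\T$. Conditionally on $\w$ the variance is at most $1$, by the Gaussian
Poincar\'e inequality. So it suffices to prove $\Var\Psi(\B_\w)\le3$, where
$\Psi(\B)=\EE_\G f(\G\B)$ for $\B\in\RR^{d\times d}$.

The function $\Psi$ is convex, $\sqrt n$-Lipschitz, and smooth at invertible matrices.
It satisfies $\Psi(\mathbf O\B)=\Psi(\B)$ for every orthogonal $\mathbf O$.
Put $\mathbf J=\nabla\Psi(\B_\w)$ and $\mathbf H=\mathbf J\B_\w$, so that $\|\mathbf H\|\le\sqrt n$.
Differentiating the invariance at $\mathbf O=\I$ shows that $\mathbf H$ is symmetric.
For a unit vector $\vu$, convexity gives
\[
0=\Psi\big((\I-2\vu\vu^\T)\B_\w\big)-\Psi(\B_\w)\ge-2\vu^\T\mathbf H\vu ,
\]
so $\mathbf H\succeq0$. Since $\mathbf J=\mathbf H(\I+\w\w^\T)$, the derivative of
$\w\mapsto\Psi(\B_\w)$ in a direction $\vu\perp\w$ is $-\frac32\vu^\T\mathbf H\w$.
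The squared norm of the spherical gradient is therefore at most
\[
\tfrac94\|\mathbf H\w\|^2\le\tfrac94\sqrt n\;\w^\T\mathbf H\w .
\]
By convexity again, $\w^\T\mathbf H\w=\ip{\mathbf J}{\I-\B_\w}\le\Psi(\I)-\Psi(\B_\w)$.
As $\EE\B_\w=(1-\frac1{2d})\I$, Jensen's inequality gives
\[
\EE\,\w^\T\mathbf H\w\le\Psi(\I)-\Psi\Big(\big(1-\tfrac1{2d}\big)\I\Big)\le\frac12\sqrt{\frac nd}.
\]
The Poincar\'e inequality on the sphere, whose constant is $1/(d-1)$, now yields
\[
\Var\Psi(\B_\w)\le\frac{9n}{8(d-1)\sqrt d}\le3 ,
\]
as required. \qed

\end{document}
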